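\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\Dsep}{\Delta_{\rm sep}}
\begin{document}
\title{Wiretap Coding With Informed Receivers: General Channels, Limited Randomization, and an Exact Condition for Lossless Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-alphabet memoryless source $U$ is sent across a wiretap channel with the aid of a secret key. The legitimate decoder has side information $V$, and the wiretapper has side information $W$. Merhav found the achievable region when both the channel and the side information of the wiretapper are degraded. Let $G$ be the G\'acs--K\"orner common part of $U$ and $W$. Assuming only that $(V,G)$ is less noisy than $W$, we give a single-letter region for every discrete memoryless broadcast channel and every rate of private randomness at the encoder, including zero. The decoder is required to recover $G$, which is no restriction when the reconstruction is lossless or when $V$ itself is less noisy than $W$. We then prove that, for lossless transmission without a key, the two-layer separation bound of Villard, Piantanida and Shamai is tight on every channel if and only if our assumption holds. For lossy transmission without a key, provided that $P_{UV}$ is strictly positive and $W$ does not determine $U$, that bound is tight for every channel and every distortion criterion if and only if $V$ is less noisy than $W$.

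\medskip\noindent
{\bf Index Terms:} wiretap channel, side information, separation theorem, common information, deterministic encoders, hybrid coding.
\end{abstract}

\section{Introduction}

The wiretap channel of Wyner \cite{Wyner} showed that noise can do the work of a secret key. The encoder assigns many codewords to each message and chooses among them at random, so that a wiretapper with an inferior channel learns about the random choice instead of the message. Csisz\'ar and K\"orner \cite{CK} treated broadcast channels that are not degraded, and Yamamoto \cite{Yamamoto} added a key and a fidelity criterion. Merhav \cite{Merhav} then gave both receivers side information about the source. Assuming that the wiretapper's channel and side information are both degraded, he determined the trade-off among equivocation, distortion, key rate, bandwidth and cost. His theorem is a separation theorem: a Wyner--Ziv code, a one-time pad and a wiretap code are together optimal.

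Much of the later work concerns the two degradedness assumptions. For a noiseless public channel, arbitrary side information was handled in \cite{PR}, \cite{VP}, and, with a key, in \cite{GSOS}, \cite{GSBP}. For noisy channels, the closest work is that of Villard, Piantanida and Shamai \cite{VPS}, whose model has no key and allows unlimited randomization. They derived an outer bound and an inner bound based on separate two-layer source and channel codes. They proved that the inner bound is tight when the decoder has less noisy side information, and also when the wiretapper has the less noisy channel. They also gave binary and Gaussian examples in which analog or hybrid coding does better. For the transmission of messages, the general wiretap channel has been studied with a key \cite{KL}, with rate-limited randomization \cite{WO}, and with an additional message that the wiretapper already knows \cite{WB}.

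In this paper, we ask for which sources the separation principle holds regardless of the channel, and what the achievable region is for them. Let $U$ be the source, let $V$ and $W$ be the side information of the decoder and of the wiretapper, and let $G$ be the common part of $U$ and $W$. The relevant condition is that $(V,G)$ be less noisy than $W$. Our results are the following.
\begin{enumerate}
\item Under this condition, and with the decoder required to recover $G$, Theorem 1 gives the achievable region for an arbitrary discrete memoryless broadcast channel. It involves the five quantities of \cite{Merhav} and a sixth, the rate of the encoder's private randomness. It contains the theorem of \cite{Merhav} and Proposition 1 of \cite{VPS}. It also covers lossless transmission when the wiretapper knows any function of the source, whatever $V$ and the channel may be. The bounds of \cite{VPS} need not meet in that case.
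\item For lossless transmission in the model of \cite{VPS}, Theorem 2 shows that the condition is also necessary. For every source that violates it, there is a degraded channel on which the separation bound can be beaten. If $P_{UV}>0$ and $H(U|W)>0$, the theorem also settles the lossy case: the bound is tight for all channels and all distortion criteria exactly when $V$ is less noisy than $W$.
\end{enumerate}
We do not determine the achievable region for sources that violate the condition.

Section 2 contains the model, the two theorems and some comments. Section 3 evaluates the region for an erasure channel. The converse and direct parts of Theorem 1 are proved in Sections 4 and 5, and Theorem 2 is proved in Section 6.

\section{Problem Formulation and Main Results}

All alphabets are finite and logarithms are to the base 2. We write $A\ominus B\ominus C$ for a Markov chain, $[a]_+$ for $\max\{a,0\}$, and $h(\cdot)$ for the binary entropy function. We use the support, covering, packing and conditional typicality lemmas in their standard forms \cite{EK}.

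The triples $(U_i,V_i,W_i)$, $i=1,\ldots,N$, are independent with a common law $P_{UVW}$, under which every letter of each of the three alphabets has positive probability. The channel $P_{YZ|X}$ is memoryless and is used $n$ times. No Markov structure is imposed on either law. We are also given a distortion measure $d:\mathcal U\times\hat{\mathcal U}\to[0,\infty)$ and a cost function $\phi:\mathcal X\to[0,\infty)$. By \emph{lossless} transmission we mean Hamming distortion at level $D=0$.

Join $u$ and $w$ by an edge whenever $P_{UW}(u,w)>0$. The \emph{common part} $G$ of $U$ and $W$ \cite{GK} is the connected component of this graph that contains them. It is a function of $U$ and also a function of $W$. We say that $V$ is \emph{less noisy} than $W$ if $I(S;V)\ge I(S;W)$ whenever $S\ominus U\ominus(V,W)$. Our condition is the weaker one that $(V,G)$ be less noisy than $W$:
\begin{equation}
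I(S;V,G)\ge I(S;W)\qquad\mbox{whenever } S\ominus U\ominus(V,W). \tag{C}
\end{equation}

A codec consists of a key $K$ independent of $(U^N,V^N,W^N)$, an encoder $P_{X^n|U^N,K}$, and a decoder that maps $(Y^n,V^N,K)$ to a pair $(\hat U^N,\hat G^N)$. A sextuple $(\lambda,D,\Delta,R,Q,\rho)$, with $\lambda>0$ and $R,\rho\ge0$, is \emph{achievable} if for every $\epsilon>0$ some codec meets the following requirements:
\begin{enumerate}
\item Bandwidth: $n\le N(\lambda+\epsilon)$.
\item Distortion: $\sum_i\E d(U_i,\hat U_i)\le N(D+\epsilon)$.
\item Equivocation: $H(U^N|W^N,Z^n)\ge N(\Delta-\epsilon)$.
\item Key rate: $H(K)\le N(R+\epsilon)$.
\item Cost: $\sum_j\E\phi(X_j)\le n(Q+\epsilon)$.
\item Private randomness: $H(X^n|U^N,K)\le N(\rho+\epsilon)$.
\item Recovery of the common part: $\sum_i\Pr\{\hat G_i\ne G_i\}\le N\epsilon$.
\end{enumerate}
Requirements 1--5 are those of \cite{Merhav}. Requirement 6 is void for large $\rho$. Requirement 7 is void for lossless transmission. It is also void when $V$ is less noisy than $W$, since the choice $S=G$ then gives $H(G|V)=0$.

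Define
\begin{equation}
r_0=H(G|V),\qquad r_1=R_{U|VG}(D)=\min I(T;U|V,G),
\end{equation}
where the minimum is over $T\ominus U\ominus V$ and functions $\psi$ with $\E d(U,\psi(T,V,G))\le D$. Thus $r_1$ is the Wyner--Ziv function \cite{WZ} for side information $(V,G)$. It is infinite if $D$ cannot be met.

\begin{theorem}
Assume (C), and let $P_{YZ|X}$ be arbitrary. Then $(\lambda,D,\Delta,R,Q,\rho)$ is achievable if and only if there are random variables $A\ominus B\ominus X\ominus(Y,Z)$ such that
\begin{equation}\label{cons}
r_0\le\lambda I(A;Y),\qquad r_0+r_1\le\lambda I(B;Y),\qquad \lambda I(X;Z|B)\le\rho,\qquad \E\phi(X)\le Q,
\end{equation}
and
\begin{equation}\label{main}
\Delta\le H(U|W)-\Big[\max\big\{r_1-\lambda[I(B;Y|A)-I(B;Z|A)],\ \lambda I(X;Z|A)-\rho\big\}-R\Big]_+ .
\end{equation}
One may take $|\mathcal A|\le|\mathcal X|+3$ and $|\mathcal B|\le(|\mathcal X|+3)(|\mathcal X|+1)$. For $\rho=0$, the region is achieved by encoders that are deterministic functions of $(U^N,K)$.
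\end{theorem}

The second theorem is set in the model of \cite{VPS}: $R=0$, and requirements 5--7 are dropped. Let $\Delta^*(\lambda,D)$ be the supremum of the achievable equivocations in this model. Call a pair $(S,T)$ \emph{admissible} if $S\ominus T\ominus U\ominus(V,W)$ and $\E d(U,\psi(T,V))\le D$ for some function $\psi$. For such a pair put
\begin{equation}\label{abl}
\alpha=I(S;U|V),\qquad \beta=I(T;U|V),\qquad \ell=I(S;U|W).
\end{equation}
Theorem 2 of \cite{VPS} states that $\Delta^*(\lambda,D)$ is at least
\begin{equation}\label{sep}
\Dsep(\lambda,D)=\sup\Big\{H(U|W)-\ell-\big[\beta-\alpha-\lambda[I(B;Y|A)-I(B;Z|A)]\big]_+\Big\}.
\end{equation}
The supremum is over admissible pairs and over $A\ominus B\ominus X\ominus(Y,Z)$ with $\alpha\le\lambda I(A;Y)$ and $\beta\le\lambda I(B;Y)$. An empty supremum is $-\infty$. We call (\ref{sep}) the \emph{separation bound}, and every statement below about separation refers to it.

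\begin{theorem}
Fix $P_{UVW}$.
\begin{itemize}
\item[(a)] For lossless transmission, $\Delta^*=\Dsep$ for every channel and every $\lambda$ if and only if (C) holds.
\item[(b)] Suppose that $P_{UV}(u,v)>0$ for all $u,v$, and that $H(U|W)>0$. Then $\Delta^*=\Dsep$ for every channel, every $\lambda$, every distortion measure on a finite reproduction alphabet and every $D$, if and only if $V$ is less noisy than $W$.
\end{itemize}
In both parts, when the condition fails, $\Delta^*>\Dsep$ occurs on a channel where $Y=X$ is a string of bits and $Z$ is obtained from it by erasures.
\end{theorem}

\noindent{\bf Discussion:}
Suppose that $U\ominus V\ominus W$ and $X\ominus Y\ominus Z$. Then $r_0=0$ and $r_1=R_{U|V}(D)$. If $\rho$ is large, it is best to take $B=X$ and $A$ constant, because $I(B;Y|A)-I(B;Z|A)\le I(X;Y|Z)$. This gives the formula of \cite{Merhav}. In that paper the encoder is defined as a function of the source block and the key, while the code that is constructed selects codewords at random. The formula is correct for randomized encoders. For the encoders as defined, the answer is the case $\rho=0$ of Theorem 1, which can be strictly smaller, as Section 3 shows.

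Condition (C) lets the wiretapper know things that the decoder does not. It holds whenever $W$ is a function of $U$. More generally, it holds when $W=(f(U),W')$ and $W'$ is a noisy version of $(f(U),V)$. An example is a record with one field that has leaked exactly, while the rest has leaked only through a degraded copy of $V$.

The $r_0$ bits that describe $G$ must reach the decoder, but they cannot confuse the wiretapper, who knows them. This is the origin of the first inequality in (\ref{cons}), which has no counterpart in the outer bound of \cite{VPS}. A constraint of this form appears for messages in \cite{WB}. The two constraints involving $\rho$ are modeled on those of Watanabe and Oohama \cite{WO}. As they do, we use the extra superposition layer of Chia and El Gamal \cite{CE} in place of a prefix channel.

The new content of Theorem 2 is part (a) and the ``only if'' half of part (b). The ``if'' half of (b) is \cite[Proposition 1]{VPS}. The examples in \cite{VPS} rely on a match between a particular source and a particular channel. To treat every source, we hide a block of the coarse description $S$ next to an independent decoy, and send uncoded a masked bit that tells which of the two is genuine. The rate lost is the uncertainty of this bit given the source. The secrecy gained is proportional to its uncertainty given the wiretapper's side information. Both are exponentially small in the block length, but the loss decays faster whenever $I(S;U|W)>0$.

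Part (b) needs some assumption on the support. Let $U$ be uniform on $\{0,1,2\}$, $W=1\{U=0\}$ and $V=1\{U=2\}$. Then $V$ is not less noisy than $W$. However, any test channel $P_{T|U}$ can be redefined at $u=2$ to agree with its value at $u=1$, at no cost in rate or distortion. Taking $S=T$ and $A=B=X$ gives $\Dsep=H(U|W)$ whenever $D$ can be met.

\section{Deterministic Vs.\ Randomized Encoders on an Erasure Channel}

Let $Y=X$ be binary, let $Z$ be $X$ erased with probability $e$, and omit the cost constraint. Since the channel is degraded, we may take $B=X$. Put $t=\lambda H(X|A)$. The constraints (\ref{cons}) can be met exactly when $r_0+r_1\le\lambda$, and then $t$ ranges over $[0,\lambda-r_0]$. The maximum in (\ref{main}) equals $\max\{r_1-et,\,(1-e)t-\rho\}$, and its two terms agree at $t=r_1+\rho$. Hence, for every source satisfying (C), the largest equivocation is
\begin{equation}\label{bec}
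H(U|W)-\big[r_1-e\min\{\lambda-r_0,\ r_1+\rho\}-R\big]_+ .
\end{equation}
We look at two lossless cases, both with $\lambda=2$, $e=1/2$ and constant $V$.

\medskip\noindent{\bf 1. The price of a deterministic encoder:}
Let $U$ be a fair bit and let $W$ be constant. For $\rho\le1$, (\ref{bec}) equals $\min\{1,R+(1+\rho)/2\}$. Without a key, the formula of \cite{Merhav} gives full secrecy, whereas deterministic encoders attain only $1/2$. In this example one key bit is worth two private random bits.

\medskip\noindent{\bf 2. The price of an exposed part of the source:}
Let $U$ consist of two independent fair bits, let $W$ be the first of them, and let $R=0$. Then $r_0=r_1=1$, and (\ref{bec}) equals $1/2$ for every $\rho$. The outer bound \cite[Theorem 1]{VPS} allows the value 1, as one sees by taking its source auxiliaries to be $W$ and $U$, and its channel auxiliaries to be a constant and a uniform $X$. That bound is therefore loose here by a factor of two.

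\section{Proof of the Converse Part of Theorem 1}

Consider a codec that meets requirements 1--7 with $\epsilon<1/2$. Concatenating independent copies makes $N$ as large as we please. Appending channel letters of least cost makes $n=\lfloor N(\lambda+\epsilon)\rfloor$. Neither operation violates a requirement, so we may assume that $n/N\to\lambda$ as $\epsilon\to0$.

We use twice the following form of the Csisz\'ar--K\"orner sum identity \cite{CK}. For any random variables $M$, $O$, $E^k$, $F^k$,
\begin{equation}\label{sum}
I(M;E^k|O)-I(M;F^k|O)=\sum_{j=1}^k\big[I(M;E_j|O,E^{j-1},F_{j+1}^k)-I(M;F_j|O,E^{j-1},F_{j+1}^k)\big].
\end{equation}

We begin with the wiretapper's side information. Put $\bar V_i=(V_i,G_i)$ and $S_i=(Z^n,\bar V^{i-1},W_{i+1}^N)$, so that $S_i\ominus U_i\ominus(V_i,W_i)$. By (\ref{sum}), the memorylessness of the source, and (C),
\[
I(Z^n;\bar V^N)-I(Z^n;W^N)=\sum_{i=1}^N[I(S_i;\bar V_i)-I(S_i;W_i)]\ge0 .
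\]
Since $Z^n\ominus U^N\ominus(\bar V^N,W^N)$, this says that $I(U^N;Z^n|\bar V^N)\le I(U^N;Z^n|W^N)$. From now on let $O=(\bar V^N,K)$. Requirements 3 and 4 give
\begin{equation}\label{leak}
I(U^N;Z^n|O)\le I(U^N;Z^n|\bar V^N)+H(K)\le N\Lambda,\qquad \Lambda=H(U|W)-\Delta+R+2\epsilon .
\end{equation}

Next, we bound from below the information that the decoder receives. With $\epsilon'=h(\epsilon)+\epsilon\log|\mathcal U|$, Fano's inequality and requirement 7 yield
\begin{equation}\label{src0}
I(O;Y^n)\ge I(G^N;Y^n|V^N,K)\ge N(r_0-\epsilon').
\end{equation}
Let $T_i=(Y^n,K,\bar V^{i-1},\bar V_{i+1}^N)$. Then $T_i\ominus U_i\ominus V_i$, and $\hat U_i$ is a function of $(T_i,\bar V_i)$. Since the Wyner--Ziv function is convex and non-increasing,
\begin{equation}\label{src1}
I(U^N;Y^n|O)\ge\sum_{i=1}^N[H(U_i|\bar V_i)-H(U_i|T_i,\bar V_i)]\ge NR_{U|VG}(D+\epsilon).
\end{equation}

We turn to the channel. Define
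\[
A_j=(O,Y^{j-1},Z_{j+1}^n),\qquad B_j=(A_j,U^N).
\]
Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put $A=(J,A_J)$, $B=(J,B_J)$ and $(X,Y,Z)=(X_J,Y_J,Z_J)$. Then $A\ominus B\ominus X\ominus(Y,Z)$ and $\E\phi(X)\le Q+\epsilon$. By (\ref{src0}), (\ref{src1}) and the chain rule,
\begin{align}
N(r_0-\epsilon')&\le I(O;Y^n)\le\sum_jI(A_j;Y_j)\le nI(A;Y),\label{c1}\\
N[r_0-\epsilon'+R_{U|VG}(D+\epsilon)]&\le I(O,U^N;Y^n)\le\sum_jI(B_j;Y_j)\le nI(B;Y).\label{c2}
\end{align}
By (\ref{sum}), (\ref{leak}) and (\ref{src1}),
\begin{equation}\label{c3}
n[I(B;Y|A)-I(B;Z|A)]=I(U^N;Y^n|O)-I(U^N;Z^n|O)\ge N[R_{U|VG}(D+\epsilon)-\Lambda].
\end{equation}
Removing $Y^{j-1}$ from the conditioning, and using the memorylessness of the channel, we obtain
\begin{align}
nI(X;Z|B)&\le\sum_j[H(Z_j|O,U^N,Z_{j+1}^n)-H(Z_j|X_j)]\nonumber\\
&=I(X^n;Z^n|O,U^N)\le H(X^n|U^N,K)\le N(\rho+\epsilon).\label{c4}
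\end{align}
In the same way,
\begin{equation}\label{c5}
nI(X;Z|A)\le I(X^n;Z^n|O)=I(U^N;Z^n|O)+I(X^n;Z^n|O,U^N)\le N(\Lambda+\rho+\epsilon).
\end{equation}

The single-letter quantities in (\ref{c1})--(\ref{c5}) and the cost are determined by $P_X$ and by $H(Y|A)$, $H(Z|A)$, $H(Y|B)$, $H(Z|B)$. The support lemma preserves all of these with $|\mathcal X|+3$ values of $A$ and with $|\mathcal X|+1$ values of $B$ for each value of $A$. The joint laws then lie in a compact set, and we pass to a limit point as $\epsilon\to0$. The Wyner--Ziv function is right-continuous, so (\ref{c1}), (\ref{c2}) and (\ref{c4}) give (\ref{cons}). Finally, (\ref{c3}), (\ref{c5}) and the trivial bound $\Delta\le H(U|W)$ give (\ref{main}).

\section{Proof of the Direct Part of Theorem 1}

Fix $(A,B,X)$ satisfying (\ref{cons}). Suppose first that $P_{Y|X}$ has zero capacity. Then $r_0=r_1=0$, so $G$ is a function of $V$ and the optimal Wyner--Ziv variable satisfies $U\ominus V\ominus T$. A function of $V$ alone then meets the distortion level, and the encoder sends a constant letter of least cost. We assume from now on that the capacity is positive.

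\medskip\noindent{\bf Rates.}
Put $b=\lambda I(B;Y|A)$, $c=\lambda I(B;Z|A)$ and $\rho_x=\lambda I(X;Z|B)$, so that $c+\rho_x=\lambda I(X;Z|A)$. Define the non-negative numbers
\begin{gather*}
r_a=[r_1-b]_+,\qquad r_b=r_1-r_a,\qquad \rho_b=\min\{\rho-\rho_x,\ b-r_b,\ c\},\\
R_a=\min\{R,r_a\},\qquad R_b=\min\{R-R_a,\ c-\rho_b\}.
\end{gather*}
Since $\lambda I(B;Y)=\lambda I(A;Y)+b$, the constraints (\ref{cons}) imply
\begin{equation}\label{rates}
r_0+r_a\le\lambda I(A;Y),\qquad r_b+\rho_b\le b,\qquad R_b+\rho_b\le c .
\end{equation}
Moreover,
\[
r_a+c-\rho_b=\max\{0,\ r_1-b+c,\ c+\rho_x-\rho\}.
\]
For $r_1\le b$, this is the definition of $\rho_b$. For $r_1>b$, we have $\rho_b=0$, and the middle term is the largest because $\rho_x\le\rho$. Consequently
\begin{equation}\label{target}
L:=(r_a-R_a)+(c-\rho_b-R_b)=[r_a+c-\rho_b-R]_+
\end{equation}
is exactly the quantity subtracted from $H(U|W)$ in (\ref{main}).

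\medskip\noindent{\bf Source coding.}
Fix a small $\epsilon>0$. Below, a string of \emph{nominal rate} $t$ has $\lfloor(1-\epsilon)Nt\rfloor$ bits. Take a Slepian--Wolf code \cite{SW} of rate $r_0+\epsilon$ for $G^N$ given $V^N$. Take also a Wyner--Ziv code of rate $r_1+\epsilon$ and distortion at most $D+\epsilon$ for $U^N$ given $(V^N,G^N)$. Both encoders are deterministic.

From the first index cut a string $M_0$ of nominal rate $r_0$. From the second cut strings $M_a$ and $M_b$ of nominal rates $r_a$ and $r_b$. The $O(\epsilon N)$ remaining bits are sent by an ordinary deterministic channel code in $O(\epsilon N)$ extra channel uses. This changes the bandwidth, the cost and the equivocation rate by $O(\epsilon)$, and we disregard these uses from now on.

\medskip\noindent{\bf Encryption and channel coding.}
The key consists of uniform strings $K_a$ and $K_b$ of nominal rates $R_a$ and $R_b$. The encoder privately draws uniform strings $J_b$ and $J_x$ of nominal rates $\rho_b$ and $\rho_x$. Requirements 4 and 6 hold, and for $\rho=0$ both private strings are empty. Let $\bar M_a$ be $M_a$ with $K_a$ added modulo 2 to its first bits.

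Let $n=\lceil\lambda N\rceil$, and draw a codebook $\mathcal C$ in three layers:
\begin{enumerate}
\item For each value of $(M_0,\bar M_a)$, draw a word $A^n$ from $P_A^n$.
\item For each first-layer word and each value of $(M_b,J_b,K_b)$, draw a word $B^n$ from $P_{B|A}^n$.
\item For each second-layer word and each value of $J_x$, draw a word $X^n$ from $P_{X|B}^n$.
\end{enumerate}
The encoder sends the word $X^n$ selected by its strings. Averaged over $\mathcal C$, the selected words and the channel outputs are i.i.d.\ with law $P_{ABXYZ}$, whatever the values of the strings. The messages therefore need not be uniform.

Because of the factor $1-\epsilon$, each inequality in (\ref{rates}) is strict for the actual rates, unless the strings involved are empty. By the packing lemma and the first inequality, the decoder finds $(M_0,\bar M_a)$ with vanishing error probability. Knowing $K_b$, it then finds $(M_b,J_b)$ by the second inequality. It removes $K_a$, recovers $G^N$, and applies the Wyner--Ziv decoder.

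\medskip\noindent{\bf Equivocation.}
Let $\Omega=(U^N,W^N,\bar M_a,\mathcal C)$ and $\Xi=(J_b,K_b,J_x)$. These two variables are independent. An observer of $(\Omega,Z^n)$ knows $M_0$, $\bar M_a$ and $M_b$. By the third inequality in (\ref{rates}), it can decode $(J_b,K_b)$. It can then decode $J_x$, whose nominal rate is $\lambda I(X;Z|B)$. Fano's inequality gives $H(\Xi|\Omega,Z^n)=o(N)$, and so
\[
H(Z^n|\Omega)=H(Z^n|\Omega,\Xi)+I(\Xi;Z^n|\Omega)=nH(Z|X)+H(\Xi)-o(N).
\]
The string $M_0$ is a function of $W^N$. Hence $(W^N,\bar M_a,\mathcal C)$ determines the selected word $A^n$, and $H(Z^n|W^N,\bar M_a,\mathcal C)\le nH(Z|A)$. It follows that, for large $N$,
\begin{align*}
I(U^N;Z^n|W^N,\mathcal C)&\le I(U^N;\bar M_a|W^N)+H(Z^n|W^N,\bar M_a,\mathcal C)-H(Z^n|\Omega)\\
&\le N(r_a-R_a)+N(c+\rho_x)-N(\rho_b+R_b+\rho_x)+O(\epsilon N)\\
&=N[L+O(\epsilon)].
\end{align*}

It remains to fix the codebook. The decoding error probability and the probability that $\sum_j\phi(X_j)>n(Q+\epsilon)$ both vanish on average over $\mathcal C$. They are therefore small for a set of codebooks whose probability tends to one. By Markov's inequality, the leakage is at most $1+\epsilon$ times its average with probability at least $\epsilon/(1+\epsilon)$. For large $N$, some codebook has all three properties. Since $H(U^N|W^N,Z^n)=NH(U|W)-I(U^N;Z^n|W^N)$ and $\epsilon$ is arbitrary, Theorem 1 is proved.

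\section{Proof of Theorem 2}

In the two ``if'' statements, (C) holds and requirement 7 is void. Theorem 1, with $R=0$ and with $Q$ and $\rho$ large, therefore gives $\Delta^*$. Let $T'$ attain $R_{U|VG}(D)$. The pair $S=G$, $T=(G,T')$ is admissible, with $\alpha=r_0$, $\beta=r_0+r_1$ and $\ell=0$. Comparing (\ref{main}) with (\ref{sep}) shows that $\Delta^*\le\Dsep$.

Both ``only if'' statements follow from the next lemma. Let $\mathcal E(k_1,k_2,\sigma)$ be the channel with input $X=(X',X'')\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}$ and $Y=X$, in which the wiretapper sees each bit of $X'$ independently with probability $\sigma$. All the other bits are erased.

\begin{lemma}
Fix $d$, $D$, $\sigma\in(0,1)$ and $\mu\ge1$. Suppose that $\sigma\alpha-\ell-\mu\beta$ is maximized, over all admissible pairs, by a pair $(S,T)$ with $\ell>0$. Then $\Delta^*(\lambda,D)>\Dsep(\lambda,D)$ on $\mathcal E(k_1,k_2,\sigma)$ for some $k_1$, $k_2$ and $\lambda$.
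\end{lemma}

\noindent{\it Proof.}
In this proof $\alpha,\beta,\ell$ refer to the maximizing pair, and all letters of $S$ have positive probability. Comparison with a constant $S$ and the same $T$ gives $\sigma\alpha\ge\ell$. In particular, $\alpha>0$.

\medskip\noindent{\it Step 1: An upper bound on $\Dsep$.}
Suppose that $\lambda k_1\ge\alpha$ and $\lambda(k_1+k_2)=\beta+\xi$ with $\xi\ge0$. We claim that
\begin{equation}\label{upper}
\Dsep(\lambda,D)\le H(U|W)-\ell+\mu\xi .
\end{equation}
Consider any choice of variables in (\ref{sep}), and let $\alpha',\beta',\ell'$ be its source quantities. The chain rule gives
\[
I(X;Z|A)\ge\sum_{i=1}^{k_1}\sigma H(X'_i|X'_1,\ldots,X'_{i-1},A)\ge\sigma[H(X|A)-k_2].
\]
Therefore
\[
I(B;Y|A)-I(B;Z|A)=I(B;X|Z,A)\le H(X|Z,A)\le(1-\sigma)H(X|A)+\sigma k_2 .
\]
The constraint $\alpha'\le\lambda I(A;Y)$ gives $\lambda H(X|A)\le\beta+\xi-\alpha'$. Also, $\lambda k_2\le\beta+\xi-\alpha$. Hence
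\[
\lambda[I(B;Y|A)-I(B;Z|A)]\le\beta+\xi-(1-\sigma)\alpha'-\sigma\alpha .
\]
The amount subtracted from $H(U|W)$ in (\ref{sep}) is thus at least
\[
\ell'-\sigma\alpha'+\sigma\alpha+(\beta'-\beta-\xi)\ \ge\ \ell'-\sigma\alpha'+\sigma\alpha+\mu(\beta'-\beta-\xi)\ \ge\ \ell-\mu\xi .
\]
The first inequality holds because $\beta'\le\lambda I(B;Y)\le\beta+\xi$ and $\mu\ge1$. The second is the maximality of $(S,T)$. This proves (\ref{upper}).

\medskip\noindent{\it Step 2: The decoy.}
Let $(\bS,\bT,\bU,\bV,\bW)$ be a block of $m$ independent copies of $(S,T,U,V,W)$. Independently, draw a decoy $\bS'$ from $P_S^m$ and a fair bit $\Theta$. Put $C=(\bS,\bS')$ if $\Theta=0$ and $C=(\bS',\bS)$ if $\Theta=1$, and let
\[
h_U=H(\Theta|C,\bU),\qquad h_W=H(\Theta|C,\bW).
\]
We claim that $h_W>0$ and that
\begin{equation}\label{ratio}
h_U/h_W\to0\qquad\mbox{as } m\to\infty .
\end{equation}

Given $\Theta=\theta$, the pair $(C,\bW)$ has law $P_\theta^m$, where
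\[
P_0(s,s',w)=P_{SW}(s,w)P_S(s'),\qquad P_1(s,s',w)=P_0(s',s,w).
\]
The Bhattacharyya coefficient of these two laws is
\[
\kappa_W=\sum\sqrt{P_0P_1}=\E\,\Psi\big(P_{S|W}(\cdot|W)\big),\qquad \Psi(q)=\Big(\sum_s\sqrt{P_S(s)q(s)}\Big)^2 .
\]
Define $\kappa_U$ in the same way, with $U$ in place of $W$.

The function $\Psi$ is a positive combination of the functions $\sqrt{q(s)q(s')}$. Now $\sqrt{(x+x')(y+y')}\ge\sqrt{xy}+\sqrt{x'y'}$, with equality only if $xy'=x'y$. So $\Psi$ is strictly concave on the probability simplex. The posterior $P_{S|W}(\cdot|W)$ is the conditional expectation of $P_{S|U}(\cdot|U)$ given $W$, and the two differ with positive probability because $\ell>0$. By Jensen's inequality, $\kappa_U<\kappa_W$.

We next use the bounds $2\min\{p,1-p\}\le h(p)\le2\sqrt{p(1-p)}$. The upper one gives $h_U\le\kappa_U^m$. The lower one gives
\[
h_W\ge\sum\min\{P_0^m,P_1^m\}=\kappa_W^m\,\E\,2^{-|L_1+\cdots+L_m|/2},
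\]
where the $L_i$ are independent copies of $\log(P_0/P_1)$ under the law $\sqrt{P_0P_1}/\kappa_W$. They are bounded, and they have zero mean by symmetry. Jensen's inequality yields $h_W\ge\kappa_W^m2^{-O(\sqrt m)}$, and (\ref{ratio}) follows.

\medskip\noindent{\it Step 3: A joint code.}
We show that if
\begin{equation}\label{room}
\lambda k_1>\alpha+h_U/m,\qquad\lambda k_2>\beta-\alpha,\qquad m\alpha>1,
\end{equation}
then
\begin{equation}\label{lower}
\Delta^*(\lambda,D)\ge H(U|W)-\ell+\frac{(1-\sigma)h_W-h_U}{m}.
\end{equation}
The code is a hybrid code in the sense of \cite{MLK}, \cite{VPS}, operating on blocks of length $m$.

Let $M$ be one more independent fair bit. Put $E=(C,M)$ and $F=\Theta\oplus M$. The pair $(E,F)$ is equivalent to $\bS$ together with the independent variables $(\bS',\Theta,M)$. Also, $H(F|E,\bU)=h_U$ and $H(F|E,\bW)=h_W$. Expanding $I(E,F;\bU|\bV)=m\alpha$ and $I(E,F;\bU|\bW)=m\ell$ by the chain rule, we get
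\begin{align}
I(E;\bU)-I(E;\bV)+H(F|E,\bV)&=m\alpha+h_U,\label{idV}\\
I(E;\bU)-I(E;\bW)+h_W&=m\ell+h_U.\label{idW}
\end{align}
Since $F$ is a fair bit independent of $\bV$, (\ref{idV}) can be written as
\begin{equation}\label{bin}
I(E;\bU)-I(E;\bV,F)=m\alpha+h_U-1>0 .
\end{equation}

Let $N=m\nu$, and regard the source as $\nu$ blocks. In the following description, rates are per block and exceed the stated values by an arbitrarily small amount.
\begin{enumerate}
\item The encoder has a random codebook of words $E^\nu$ of rate $I(E;\bU)$, randomly binned at the rate (\ref{bin}). It selects the first word that is jointly typical with $\bU^\nu$. Call its index $\Gamma$.
\item It draws $F^\nu$ memorylessly from $P_{F|E,\bU}$, given the selected word and $\bU^\nu$.
\item It describes $\bT^\nu$ by a Wyner--Ziv code with an independent codebook, for the source $(\bU,E,F)$ and side information $(\bV,E,F)$. The rate is $I(\bT;\bU|\bV,E,F)=m(\beta-\alpha)$.
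\end{enumerate}
The bin index of $\Gamma$ and the $\nu$ bits $F^\nu$ are written, uncoded, in the positions $X'$. The last description is written in the positions $X''$. Unused positions are set to zero. By (\ref{room}) and (\ref{bin}), $\lfloor\lambda N\rfloor$ channel uses suffice.

The covering and conditional typicality lemmas show that all the sequences are jointly typical with probability tending to one. The decoder looks in the bin for the unique word $E^\nu$ that is typical with $(\bV^\nu,F^\nu)$. To bound its error, condition on the source, $\Gamma$, the selected word and $F^\nu$. Every other word then has either the law $P_E^\nu$ or that law conditioned on being atypical with $\bU^\nu$. As $I(E;\bU)>0$, the latter law is at most $2P_E^\nu$ for large $\nu$. The usual packing bound therefore applies, with an extra factor of 2. The decoder goes on to recover $\bT^\nu$ and applies $\psi$ letter by letter, which meets the distortion requirement. Fix codebooks for which the probabilities of error and of atypicality vanish.

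Let $\tilde F$ be $F$ erased with probability $1-\sigma$. The output $Z^n$ is a function of $\Gamma$, $\tilde F^\nu$ and independent erasure patterns. Hence
\[
I(U^N;Z^n|W^N)\le H(\Gamma)+H(W^N,\tilde F^\nu|\Gamma)-H(W^N)-H(\Gamma,\tilde F^\nu|U^N,W^N).
\]
Up to arbitrarily small multiples of $\nu$, the first term is at most $\nu I(E;\bU)$. By joint typicality with the selected word, the second is at most
\[
\nu H(\bW,\tilde F|E)=\nu[H(\bW|E)+h(\sigma)+\sigma h_W].
\]
The third entropy equals $\nu H(\bW)$. The fourth is at least $\nu h(\sigma)$, the entropy of the erasure pattern. By (\ref{idW}), the leakage per block is asymptotically at most
\[
I(E;\bU)-I(E;\bW)+\sigma h_W=m\ell+h_U-(1-\sigma)h_W .
\]
This proves (\ref{lower}).

\medskip\noindent{\it Step 4: Choice of parameters.}
By (\ref{ratio}), we can fix $m$ with $m\alpha>1$ and $(1-\sigma)h_W>(1+\mu)h_U$. Given $\lambda$, let $k_1$ and $k_2$ be the least integers satisfying (\ref{room}). Then $0\le\xi\le h_U/m+2\lambda$. Subtracting (\ref{upper}) from (\ref{lower}) gives
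\[
\Delta^*-\Dsep\ge\frac{(1-\sigma)h_W-(1+\mu)h_U}{m}-2\mu\lambda,
\]
which is positive for small $\lambda$. \hfill$\Box$

\medskip
It remains to find maximizers with $\ell>0$. By the support lemma, $S$ and $T$ can be confined to fixed finite alphabets without changing $\alpha$, $\beta$, $\ell$ or the distortion, so all the maxima below exist. We also use the following fact:
\begin{equation}\label{double}
\ell=0\quad\Longrightarrow\quad P_{S|U}(\cdot|u)\mbox{ depends on $u$ only through } G .
\end{equation}
Indeed, $\ell=0$ means that $P_{S|U}(\cdot|u)=P_{S|W}(\cdot|w)$ along every edge $(u,w)$ of the graph that defines $G$.

\medskip\noindent{\bf Necessity in part (a).}
In the lossless case, $\beta=H(U|V)$ for every admissible pair. Any $S\ominus U\ominus(V,W)$ is admissible together with $T=(S,U)$. If (C) fails, some $S_0$ has $I(S_0;W|G)>I(S_0;V|G)$. For $S=(S_0,G)$,
\[
\alpha-\ell=I(S;W)-I(S;V)=H(G|V)+I(S_0;W|G)-I(S_0;V|G)>H(G|V).
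\]
So the maximum of $\sigma\alpha-\ell$ exceeds $H(G|V)$ for some $\sigma\in(0,1)$. On the other hand, (\ref{double}) shows that $\ell=0$ implies $\alpha=I(S;G|V)\le H(G|V)$. A maximizer therefore has $\ell>0$, and Lemma 1 applies with $\mu=1$.

\medskip\noindent{\bf Necessity in part (b).}
Suppose that $V$ is not less noisy than $W$. By part (a), we may assume that (C) holds, and then $G$ is not constant. We construct a suitable distortion measure.

A non-constant function of $G$ has zero conditional variance given $W$. Its conditional variance given $V$ is positive, because $P_{UV}>0$. Since $H(U|W)>0$, $U$ is not a function of $G$. A small perturbation therefore gives a function $f(u)$ that is not a function of $G$ and satisfies
\[
\E f(U)=0,\qquad \E\,{\rm Var}(f(U)|W)<\E\,{\rm Var}(f(U)|V).
\]
For small $\tau>0$, define $S^*\in\{+,-\}$ by $P_{S^*|U}(\pm|u)=(1\pm\tau f(u))/2$. The posteriors of $U$ given $S^*$ are $q_\pm=P_U\cdot(1\pm\tau f)$. A Taylor expansion gives
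\[
I(S^*;U|V)=\frac{\tau^2}{2\ln2}\,\E\,{\rm Var}(f(U)|V)+O(\tau^4),
\]
and likewise for $W$.

Regard functions on $\mathcal U$ modulo constants as a Euclidean space. In it, let $\mathcal L$ be the finite set of vectors $\log P_{V|U}(v|\cdot)$, $v\in\mathcal V$. Fix $\tau$ so small that $q_\pm>0$, that $I(S^*;U|W)<I(S^*;U|V)$, and that $\|\log q_+-\log q_-\|$ is less than the distance between any two distinct points of $\mathcal L$. Fix $\sigma\in(0,1)$ with
\[
\gamma:=\sigma I(S^*;U|V)-I(S^*;U|W)>0 .
\]
Take $\hat{\mathcal U}=\{+,-\}\times\mathcal V$ and
\[
d(u,(s,v))=-\log P_{U|S^*V}(u|s,v).
\]
For any $S\ominus T\ominus U\ominus(V,W)$ and any $\psi$, the quantity
\[
\delta:=\beta+\E d(U,\psi(T,V))-H(U|V)
\]
is the expected divergence between $P_{U|TV}(\cdot|T,V)$ and $P_{U|S^*V}(\cdot|\psi(T,V))$. It is non-negative, and it vanishes for $S=T=S^*$ with $\psi$ the identity.

For each integer $\mu\ge1$, choose $(S,T,\psi)$ maximizing $\sigma\alpha-\ell-\mu\delta$. The maximum is at least $\gamma$. Suppose that one of these maximizers has $\ell>0$, and let $D$ be its distortion. It then maximizes $\sigma\alpha-\ell-\mu\beta$ over the pairs admissible for $(d,D)$, and Lemma 1 finishes the proof.

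Otherwise, all of them have $\ell=0$. Since $\alpha$ is bounded, a limit point as $\mu\to\infty$ has
\[
\ell=0,\qquad\delta=0,\qquad\sigma\alpha\ge\gamma .
\]
We show that this is impossible. Let $q=P_{U|T}(\cdot|t)$ for a value $t$ of positive probability. Every $v$ has positive probability given $t$. Since $\delta=0$, each posterior $P_{U|TV}(\cdot|t,v)$ equals one of the posteriors $P_{U|S^*V}(\cdot|s,v')$. Hence $q>0$ and
\[
\log q+\mathcal L\ \subseteq\ \{\log q_+,\log q_-\}+\mathcal L .
\]
Put $y=\log q-\log q_+$, and let $l_0\in\mathcal L$ maximize $\langle y,\cdot\rangle$. Then $y+l_0=z+l_1$ for some $l_1\in\mathcal L$ and some $z\in\{0,\log q_--\log q_+\}$. Taking the inner product with $y$ gives $\|y\|^2\le\langle y,z\rangle$. It follows that
\[
\|l_1-l_0\|^2=\|y-z\|^2\le\|z\|^2 .
\]
By the choice of $\tau$, this forces $l_1=l_0$. So $y=z$, that is, $q\in\{q_+,q_-\}$.

Since $S\ominus T\ominus U$, each posterior $P_{U|S}(\cdot|s)$ is a mixture of $q_+$ and $q_-$. Thus $P_{S|U}(s|u)=P_S(s)(1+t_sf(u))$ for some numbers $t_s$. By (\ref{double}), this is a function of $G$, whereas $f$ is not. Hence every $t_s$ is zero and $\alpha=0$, which contradicts $\sigma\alpha\ge\gamma>0$. Theorem 2 is proved.

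\end{document}
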